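\documentclass[sigconf,nonacm]{acmart}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{xspace}
\newcommand{\system}{\textit{Forseti}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\brho}{\bar\rho}
\begin{document}

\title{Forseti: Near-Optimal End-to-End SLA Decomposition over Black-Box Learning Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An end-to-end (E2E) orchestrator divides a latency Service Level Agreement (SLA) among network domains whose control policies it cannot see. Existing guarantees treat a domain as a given function of its target, although the domain may itself be learning how to meet that target. We study the case where the only promise about a domain's behavior is that its own regret over $N$ rounds, on any sequence of targets or priced menus of targets, is at most $\rho$. For a fixed number $D\ge2$ of domains with stationary, monotone, Lipschitz cost curves, and for known $\rho\in[\sqrt N,N]$, we determine the minimax value of the larger of E2E regret and hard SLA violation, up to logarithmic factors. It is $\rho^{1/2}N^{1/2}$ if the orchestrator sends targets, $\rho^{2/3}N^{1/3}$ if it sends menus to all domains simultaneously, and $\rho$ if one domain per round chooses from its menu before the others are instructed. The last rate is attained by \system, which needs no kernel, no smoothness, no cost reports and no knowledge of $\rho$. We also give the rates for smoother curves and for any limit on the number of rounds with a first mover.
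\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
A 5G/6G network slice crosses the radio access network, the transport network and the core, and its Service Level Agreement (SLA) constrains the path as a whole. An end-to-end (E2E) orchestrator must therefore divide a latency budget among domains that are run by separate controllers.

\noindent\textbf{Agnostic SLA decomposition:}
Cheng et al.~\cite{odin} cast this task as online learning. Their algorithm, Odin, sends each domain a target, reads back a noisy latency and cost, and comes with bounds on regret and hard SLA violation. Its guiding principle is that the orchestrator stays \emph{agnostic} to how the domains are controlled. The analysis models each domain as a fixed function of its target. However, a domain need not know its best configuration in advance. It learns, and what it learns depends on what it is asked.

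Suppose, for example, that the core has a cheaper mode that helps only for targets near 12~ms, and that it adopts this mode once the savings it has forgone become significant. Its own regret is small whatever targets it receives. Yet an orchestrator that tries 12~ms briefly, sees nothing special and moves on will overpay for the lifetime of the slice. We ask whether good local learners can be combined into an equally good E2E learner without looking inside them, and what the interface between the two levels must allow for this to be possible.

\subsection{Challenges}
\textbf{Feedback that depends on the past:}
A domain with regret $\rho$ can overlook a saving of $\varepsilon$ for $\rho/\varepsilon$ rounds. An orchestrator that sends targets has to wait this long in every region of targets that it wants to rule out.

\noindent\textbf{Local choice under a hard constraint:}
Offering a priced menu of targets tests many regions at once. But the choices of the domains must fit within the SLA in every round. A choice that is almost a tie for one domain can cause a large E2E violation.

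\subsection{Contributions}
\textbf{Minimax rates for three interfaces:}
We consider a fixed number of domains with stationary, monotone, Lipschitz cost curves of smoothness $\nu\ge1$. Each domain has regret at most $\rho\in[\sqrt N,N]$ on any sequence of menus, and $\rho$ is known. Theorem~\ref{thm:main} gives upper and lower bounds that match up to logarithmic factors (Table~\ref{tab:rates}). For $\nu=1$, domains that learn at rate $\sqrt N$ yield $N^{3/4}$ under Odin's interface. Simultaneous menus improve this to $N^{2/3}$, and no choice of prices does better. Letting one domain per round move first restores $N^{1/2}$.

\begin{table}[t]
\caption{Minimax value of the larger of regret and violation, up to logarithmic factors, in the setting of Theorem~\ref{thm:main}. Here $\kappa=\max\{\nu,2\}$. The last column is the case $\nu=1$, $\rho=\sqrt N$.}
\label{tab:rates}
\begin{tabular}{lll}
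\hline
Interface & Rate & Example\\
\hline
Targets & $\rho\,(N/\rho)^{1/(\nu+1)}$ & $N^{3/4}$\\
Simultaneous menus & $\rho\,(N/\rho)^{1/(\kappa+1)}$ & $N^{2/3}$\\
Menus with a first mover & $\rho$ & $N^{1/2}$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{An orchestrator that inherits the rate of its domains:}
The last row is attained by \system,\footnote{Forseti is the Norse god who settles disputes.} which uses only the choices that the domains make. Its guarantee holds on every sample path, for all stationary monotone cost curves, and without knowledge of $\rho$ (Theorem~\ref{thm:lead}). If only $Q$ rounds may have a first mover, the rate in the setting of Table~\ref{tab:rates} is the smaller of $\rho N/Q$ and the second row.

\noindent\textbf{Time-varying conditions:}
If the orchestrator may request polynomially many binding quotes before each round, its expected regret is at most the sum of the domains' expected regrets plus $4D$, even for monotone curves that change in every round (Theorem~\ref{thm:quotes}).

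\section{Background and Related Work}
\subsection{Coordination by Targets and Prices}
A planner can coordinate subsystems by assigning quantities~\cite{kornai} or by posting prices, and the comparison of the two is classical~\cite{weitzman}. Without convexity, supporting prices must in general be nonlinear and specific to each participant~\cite{nisan}. Our menus are prices of this kind. The difference here is that participants respond well only on average over time, and every trial allocation is deployed and paid for.

\subsection{Related Work}
\textbf{SLA decomposition:}
Learning-based decomposition has been studied offline~\cite{devleeschauwer} and online~\cite{hsu,odin,kobayashi}, with each domain represented by an exogenous response. Odin builds on the optimistic method of~\cite{xu}. Liu et al.~\cite{liu} analyze a two-level system for provisioning and scheduling in which they design the learners at both levels. Our lower level is a black box.

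\noindent\textbf{Corrupted bandits and black-box learners:}
Under the target interface, a domain's errors act as adversarial corruptions. The exponent in the first row of Table~\ref{tab:rates} is known for a single unconstrained function: see~\cite{cai} for the Mat\'ern lower bound and~\cite{kang} for Lipschitz bandits. That row is an adaptation of those ideas. Corralling~\cite{corral} selects one of several black-box learners per round, whereas all our learners act together under a joint constraint. Losses of the form $\sqrt{\rho N}$ also arise when a principal steers a no-regret agent~\cite{lin,coase}, and~\cite{tree} studies trees of such agents. Those models have different objectives or no joint constraint. To our knowledge, the last two rows and the trade-off in $Q$ are new.

\noindent\textbf{Techniques:}
Running an online linear learner with the true cost as its comparator is an idea from inverse optimization~\cite{barmann}. Controlling many signed sums of residuals through one potential is familiar from online multicalibration~\cite{gupta}.

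\section{System Design and Problem Formulation}
\subsection{Overview}
There are $D\ge2$ domains and $N\ge2$ rounds. In round $t$, domain $i$ receives a \emph{menu}: a finite nonempty set $M^i_t\subset[0,1]$ of targets with prices $\phi^i_t:M^i_t\to\mathbb R$. It picks a target $x^i_t\in M^i_t$ and configures its resources. Prices only steer the domains and are not part of the resource cost. We compare three interfaces.
\begin{itemize}
\item \emph{Targets.} Every menu has one item, as in~\cite{odin}.
\item \emph{Simultaneous menus.} Menus are arbitrary, and all menus of a round are sent before any choice is seen.
\item \emph{Menus with $Q$ lead rounds.} In up to $Q$ rounds of its choosing, the orchestrator sees the choice of one domain before it sends the other menus. The case $Q=0$ is the previous interface.
\end{itemize}

\subsection{Problem Formulation}
Latencies lie in $[0,1]$ and are measured above each domain's best achievable value, which we take as known. Thus every target can be met. The \emph{cost curve} $g^i:[0,1]\to[0,1]$ gives the least expected cost at which domain $i$ can meet a target, so it is nonincreasing. The orchestrator does not know it, and the domain need not know it either. For an SLA $L\ge0$, let
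\[
G(x):=\sum_{i=1}^D g^i(x^i),\qquad
\OPT:=\inf\Big\{G(x):\sum_i x^i\le L\Big\}.
\]

\begin{assumption}\label{as:curve}
Each $g^i$ belongs to $\cG_\nu$ for a given $\nu\ge1$. This is the class of nonincreasing $1$-Lipschitz functions $[0,1]\to[0,1]$ that, on every interval of any length $u$, are within $u^\nu$ of a polynomial of degree less than $\nu$.
\end{assumption}

The last condition is a form of H\"older smoothness. It holds automatically for $\nu=1$.

\subsection{Formulation for Online Learning}
The configuration of domain $i$ in round $t$ has expected latency $\ell^i_t\in[0,1]$ and expected cost $c^i_t\in[0,1]$. After the round, the orchestrator sees $x^i_t$ and noisy reports of both. The cost report is $\hat c^i_t$. Given the past and the current configurations, its noise is zero-mean and $1$-sub-Gaussian. As in~\cite{odin}, regret and hard violation are
\[
R_N:=\sum_{t=1}^N\Big(\sum_i c^i_t-\OPT\Big),\quad
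V_N:=\sum_{t=1}^N\Big(\sum_i \ell^i_t-L\Big)^+ .
\]
A domain can err in its choice, its cost and its latency. Its \emph{choice error} and its total \emph{error} in round $t$ are
\begin{align*}
\xi^i_t&:=g^i(x^i_t)+\phi^i_t(x^i_t)-\min_{z\in M^i_t}\big(g^i(z)+\phi^i_t(z)\big),\\
e^i_t&:=\xi^i_t+|c^i_t-g^i(x^i_t)|+(\ell^i_t-x^i_t)^+ .
\end{align*}
We call $E_i:=\sum_{t\le N}e^i_t$ the regret of domain $i$.

\begin{assumption}\label{as:learn}
Against every orchestrator, with probability at least $1-1/N$, we have $E_i\le\rho$ for all $i$.
\end{assumption}

Nothing else is assumed about the domains' policies. Standard optimistic learners qualify, as the next remark shows.

\begin{remark}
Let a domain have a finite set of private controls $u$, with latency $\ell(u)$, cost $c(u)$ and a $1$-Lipschitz curve $g(x)=\min\{c(u):\ell(u)\le x\}$. Given valid lower confidence bounds $\underline\ell,\underline c$, let it choose $(x_t,u_t)$ to minimize $\underline c(u)+\phi_t(x)$ over $x\in M_t$ and $\underline\ell(u)\le x$. Let $\omega_t$ be the larger of $c-\underline c$ and $\ell-\underline\ell$ at $u_t$. Then $\ell_t\le x_t+\omega_t$, and optimism gives
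\[
c_t+\phi_t(x_t)\le g(z)+\phi_t(z)+\omega_t\quad\text{for all }z\in M_t .
\]
Also $c_t\ge g(\ell_t)\ge g(x_t)-\omega_t$. Hence $|c_t-g(x_t)|\le\omega_t$, $\xi_t\le2\omega_t$ and $e_t\le4\omega_t$. With Gaussian process confidence bounds~\cite{chowdhury}, this gives $\rho=\widetilde O(\sqrt N)$ for linear or squared exponential kernels in fixed dimension.
\end{remark}

The \emph{minimax value} of an interface is
\[
\inf\ \sup\ \max\{\E R_N,\E V_N\}.
\]
The infimum is over randomized orchestrators that know $N,D,L,\nu,\rho$. The supremum is over $L$, the noise, and all domains satisfying Assumptions~\ref{as:curve} and~\ref{as:learn}. We write $\mathfrak M_{\rm tgt}$ for targets and $\mathfrak M_Q$ for menus with $Q$ lead rounds. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $D$ and $\nu$, and a tilde hides factors of $\ln N$.

\section{Monotone Surrogate Model}
\subsection{Discretizing the Decompositions}
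Let $\cX:=\{0,1/N,\dots,1\}$ and
\[
\cF:=\Big\{x\in\cX^D:\sum_i x^i\le L+D/N\Big\}.
\]
Let $x_\circ$ minimize $G$ over $\cF$, and put $G_\circ:=G(x_\circ)$. Rounding a feasible point up to the grid puts it in $\cF$ and does not raise its cost, so $G_\circ\le\OPT$. Therefore
\begin{equation}\label{eq:reduce}
\begin{aligned}
R_N&\le\sum_t\big(G(x_t)-G_\circ\big)+\sum_{t,i}|c^i_t-g^i(x^i_t)|,\\
V_N&\le\sum_t\Big(\sum_i x^i_t-L\Big)^++\sum_{t,i}(\ell^i_t-x^i_t)^+ .
\end{aligned}
\end{equation}
Rounds with $x_t\in\cF$ contribute at most $D$ in total to the first sum in the bound on $V_N$.

\subsection{Learning the Cost Curves}
On $\cX$, every nonincreasing function with values in $[0,1]$ is a convex combination of the steps $h_k(z):=\mathbf 1\{z<k/N\}$, $k=0,\dots,N+1$. For each domain, the orchestrator keeps a surrogate $\theta=\sum_kp_kh_k$, where $p$ is initially uniform.

An \emph{update} takes a signed measure $v$ on $\cX$ with $|\langle h_k,v\rangle|\le b$ for all $k$, where $\langle h,v\rangle:=\sum_zh(z)v(z)$. It multiplies $p_k$ by $\exp(\eta\langle h_k,v\rangle/b)$ and renormalizes, with $\eta:=\sqrt{2\ln(N+2)/N}$. We write $\delta_z$ for the unit mass at $z$, $\theta^i$ for the surrogate of domain $i$, and $\Theta(y):=\sum_i\theta^i(y^i)$.

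\begin{lemma}[Surrogate]\label{lem:hedge}
Let $\theta_s$ be the surrogate before update $v_s$. For all $n\le N$ and every nonincreasing $g:\cX\to[0,1]$,
\[
\sum_{s=1}^n\langle g-\theta_s,v_s\rangle\le b\eta N .
\]
Moreover, $\|\theta_{s+1}-\theta_s\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
Exponential weights with $N+2$ experts and gains in $[-1,1]$ has regret at most $\ln(N+2)/\eta+\eta n/2\le\eta N$ on every sequence~\cite[Theorem~2.2]{cbl}. Averaging over the steps that make up $g$ gives the first claim. For the second, raise the rate of one update from $0$ to $\eta$. The derivative of $\theta(z)$ is the covariance of $h_k(z)$ and the gain, which is at most $1$ in absolute value.
\end{proof}

\section{Algorithm Design and Theoretical Analysis}
\subsection{Algorithm Overview}
\system lets the domains take turns as first mover. The price of a target reimburses the leader for its own estimated cost and charges it a $1/D$ share of the estimated E2E cost. The other domains then receive the targets that best complete the leader's choice. The surrogate is pushed up at targets that a domain was assigned and down at targets that it chose. Algorithm~\ref{alg:lead} gives the details.

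\begin{algorithm}[t]
\caption{\system: menus with a first mover}\label{alg:lead}
\begin{algorithmic}[1]
\STATE \textbf{Input:} SLA $L$, number of domains $D$, horizon $N$
\FOR{each block of $D$ rounds}
\FOR{$i=1,\dots,D$ (one round each)}
\STATE For each $z\in M^i:=\{y^i:y\in\cF\}$, let $y[i,z]$ minimize $\Theta(y)$ over $y\in\cF$ with $y^i=z$
\STATE Offer domain $i$ the menu $M^i$ with prices $\phi^i(z)=\Theta(y[i,z])/D-\theta^i(z)$, and observe its choice $a^i$
\STATE Set $y_i:=y[i,a^i]$, and send each domain $j\ne i$ the target $y_i^j$
\ENDFOR
\STATE Update each $\theta^j$ with $v^j=\frac1D\sum_i\delta_{y_i^j}-\delta_{a^j}$ and $b=1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Computational complexity:}
Each minimization over $\cF$ is a multiple-choice knapsack problem with integer weights at most $N$. Dynamic programming solves it in time polynomial in $D$ and $N$.

\textbf{Communication:}
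The orchestrator receives one scalar per round. Menus are deterministic functions of the past choices. If those choices are broadcast, the domains can compute their menus locally.

\subsection{Theoretical Analysis}
\begin{theorem}[Guarantee of \system]\label{thm:lead}
For any nonincreasing curves $g^i:[0,1]\to[0,1]$ and any behavior of the domains, Algorithm~\ref{alg:lead} satisfies, on every sample path,
\begin{align*}
R_N&\le D\sum_{i=1}^DE_i+D^2\Big(\sqrt{2N\ln(N+2)}+1\Big),\\
V_N&\le\sum_{i=1}^DE_i+D .
\end{align*}
\end{theorem}

\begin{remark}
The bounds involve the realized regrets $E_i$. If a domain replaces its controller by a better one, the E2E guarantee improves with no change to the orchestrator.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lead}]
Fix a complete block, and let $\xi^i$ be the choice error of domain $i$ in the round that it leads. Since $\Theta(y[i,x^i_\circ])\le\Theta(x_\circ)$, we have $\sum_i\phi^i(x^i_\circ)\le0$. Comparing each choice $a^i$ with $x^i_\circ$ therefore gives
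\[
\sum_i\big(g^i(a^i)+\phi^i(a^i)\big)\le G_\circ+\sum_i\xi^i .
\]
By the definitions of $\phi^i$ and $v^j$, the left side equals
\begin{multline*}
\frac1D\sum_i\Theta(y_i)+\sum_j(g^j-\theta^j)(a^j)\\
=\frac1D\sum_iG(y_i)-\sum_j\langle g^j-\theta^j,v^j\rangle .
\end{multline*}
The decompositions deployed in the block are $y_1,\dots,y_D$. Multiply by $D$, sum over the first $n$ blocks and apply Lemma~\ref{lem:hedge} to each domain. This yields
\begin{equation}\label{eq:lead}
\sum_{t\le nD}\big(G(x_t)-G_\circ\big)\le D\sum_{t\le nD}\sum_i\xi^i_t+D^2\eta N .
\end{equation}
An incomplete last block adds at most $D^2$. Every $x_t$ lies in $\cF$, so both claims follow from~\eqref{eq:reduce}.
\end{proof}

\subsection{Simultaneous Menus}
Without a first mover, the orchestrator needs the cost reports. Put $\brho:=\rho+4\sqrt{N\ln(2N)}$, and note that $\eta N\le\brho$.

\begin{lemma}[Concentration]\label{lem:conc}
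Fix $O(N^2)$ sequences of coefficients $\lambda_t\in[-1,1]$, with $\lambda_t$ determined before round $t$. Under Assumption~\ref{as:learn}, the following hold with probability $1-O(1/N)$. For all $i$ and $t$, $E_i\le\rho$ and $|\hat c^i_t-c^i_t|\le4\sqrt{\ln(2N)}$. For each sequence, each $i$ and each $n\le N$,
\begin{equation}\label{eq:conc}
\Big|\sum_{t\le n}\lambda_t\big(\hat c^i_t-g^i(x^i_t)\big)\Big|\le\brho .
\end{equation}
\end{lemma}
\begin{proof}
The terms $c^i_t-g^i(x^i_t)$ contribute at most $E_i$. By the maximal Azuma--Hoeffding inequality, the noise terms of one sequence ever exceed $4\sqrt{N\ln(2N)}$ in absolute sum with probability at most $2(2N)^{-8}$. The same probability bound applies to a single noise term exceeding $4\sqrt{\ln(2N)}$. Take a union bound.
\end{proof}

Since $R_N,V_N\le DN$, the complement of this event adds $O(1)$ to both expectations. We work on the event for the rest of this section.

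Let $W:=\lceil(N/\rho)^{1/3}\rceil$ and $\mu:=W^{-2}$. Partition $\cX$ into $W$ \emph{windows} of diameter at most $1/W$. An \emph{arm} is a pair $\alpha=(i,I)$ of a domain and a window such that $y^i\in I$ for some $y\in\cF$. Algorithm~\ref{alg:menu} lets a domain leave its planned target, but only within a window and for a fee $\mu$. Counters record the signed errors of the surrogate, and each counter steers the update with weight $\lambda(z):=\min\{1,z^+/\sqrt N\}$. Define
\[
H:=4D\brho+20D^2\sqrt N\ln(2N).
\]

\begin{algorithm}[t]
\caption{Simultaneous menus}\label{alg:menu}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $L$, $D$, $N$, $\rho$
\STATE Make all arms active, and set all $A_\alpha,B_\alpha,T_\alpha$ and $C$ to $0$
\FOR{sweep $n=1,2,\dots$ (until round $N$)}
\FOR{each active arm $\alpha=(i,I)$ (a two-round \emph{visit})}
\STATE Let $y$ minimize $\Theta$ over $\{y\in\cF:y^i\in I\}$
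\STATE \emph{First round:} send the targets $y$ and read $\hat c^1,\dots,\hat c^D$
\STATE \emph{Second round:} send $y^j$ to each $j\ne i$, and offer domain $i$ the menu $I$ with prices $\mu\mathbf 1\{z\ne y^i\}-\theta^i(z)$; read its choice $a$ and its report $\hat c'$
\STATE Set $v^j:=\lambda(A_\alpha)\delta_{y^j}$ for all $j$, and add $\lambda(C)(\delta_{y^i}-\delta_a)-\lambda(B_\alpha)\delta_a$ to $v^i$
\STATE Add $\sum_j\hat c^j$ to $T_\alpha$ and $\sum_j\hat c^j-\Theta(y)$ to $A_\alpha$
\STATE Add $\theta^i(a)-\hat c'$ to $B_\alpha$ and $\hat c^i-\theta^i(y^i)+\theta^i(a)-\hat c'$ to $C$
\STATE Update each $\theta^j$ with $v^j$ and $b=2$
\ENDFOR
\STATE Deactivate each $\alpha$ with $T_\alpha>\min_{\beta\text{ active}}T_\beta+3DH+nD\mu$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Counters]\label{lem:counter}
The counters $A_\alpha$, $B_\alpha$ and $C$ never exceed $H$.
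\end{lemma}
\begin{proof}
Let $\Phi(z):=\int_0^z\lambda$. Then $\Phi(z)\ge\max\{0,z-\sqrt N/2\}$ and
\[
\Phi(z+u)\le\Phi(z)+\lambda(z)u+u^2/(2\sqrt N).
\]
We bound the sum of $\Phi$ over all the counters, which starts at $0$. A visit changes three counters. Their first-order terms add up to $\sum_j\langle g^j-\theta^j,v^j\rangle$ plus a combination of the report errors $\hat c^j_t-g^j(x^j_t)$. The coefficients of this combination lie in $[-2,2]$ and are fixed before the visit. By Lemma~\ref{lem:hedge} and~\eqref{eq:conc}, the first-order terms total at most $2D\eta N+2D\brho\le4D\brho$ at any time.

Each increment is at most $5D\sqrt{\ln(2N)}$ in absolute value, and there are at most $N/2$ visits. So the second-order terms total at most $19D^2\sqrt N\ln(2N)$. The lower bound on $\Phi$ now gives the claim.
\end{proof}

\begin{theorem}\label{thm:menu}
Under Assumptions~\ref{as:curve} and~\ref{as:learn} with $\sqrt N\le\rho\le N$, Algorithm~\ref{alg:menu} has $\max\{\E R_N,\E V_N\}=\widetilde O(\rho^{2/3}N^{1/3})$.
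\end{theorem}
\begin{proof}
In the second round of a visit to $(i,I)$, with choice error $\xi$, every $z\in I$ satisfies
\begin{multline}\label{eq:choice}
(g^i-\theta^i)(a)+\mu\mathbf 1\{a\ne y^i\}\\
\le(g^i-\theta^i)(z)+\mu\mathbf 1\{z\ne y^i\}+\xi .
\end{multline}

\emph{Step 1: the optimal arms stay active.}
Let $\alpha_j$ be the arm of domain $j$ whose window contains $x^j_\circ$. Suppose that all $\alpha_j$ are visited in sweeps $1,\dots,n$. Take $z=x^j_\circ$ in~\eqref{eq:choice} and sum over the visits to $\alpha_j$. By~\eqref{eq:conc} and Lemma~\ref{lem:counter},
\[
\sum_{\text{visits to }\alpha_j}(\theta^j-g^j)(x^j_\circ)
\le B_{\alpha_j}+\brho+n\mu+\rho\le H+2\brho+n\mu .
\]
During a sweep of $m$ visits, $\theta^j$ moves by at most $\eta m$. So summing over the visits to $\alpha_i$ instead changes the left side by at most $\eta N\le\brho$. At each visit to $\alpha_i$ we have $\Theta(y)\le\Theta(x_\circ)$. Hence
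\begin{align}
T_{\alpha_i}&\le A_{\alpha_i}+\sum_{\text{visits to }\alpha_i}\Theta(x_\circ)\nonumber\\
&\le H+nG_\circ+D(H+3\brho+n\mu)\nonumber\\
&\le nG_\circ+2DH+nD\mu .\label{eq:optarm}
\end{align}
First rounds deploy points of $\cF$, so~\eqref{eq:conc} gives $T_\beta\ge nG_\circ-D\brho\ge nG_\circ-H$ for every active $\beta$. Thus no $\alpha_i$ is deactivated after sweep $n$. By induction, \eqref{eq:optarm} holds after every complete sweep.

\emph{Step 2: the planned decompositions are good.}
Let $n_\beta$ be the number of complete sweeps that arm $\beta$ survives. By the deactivation rule, \eqref{eq:optarm} and~\eqref{eq:conc}, its first $n_\beta$ visits satisfy
\[
\sum\big(G(y)-G_\circ\big)\le6DH+2n_\beta D\mu .
\]
It has at most one further visit, which adds at most $D$. There are at most $DW$ arms and $\sum_\beta n_\beta\le N$. So the sum of $G(y)-G_\circ$ over all visits is $O(HW+\mu N)$.

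\emph{Step 3: deviations are rare.}
Take $z=y^i$ in~\eqref{eq:choice} and sum over all complete visits. The number $Z$ of visits with $a\ne y^i$ satisfies
\[
\mu Z\le C+D\brho+D\rho\le2H .
\]
A deviation changes the sum of the targets by at most $1/W$. By the Lipschitz property, it changes $G$ by at most $1/W$ too. Deviations therefore add at most $2H/(\mu W)=2HW$ to each bound in~\eqref{eq:reduce}.

Altogether $R_N$ and $V_N$ are at most $O(HW+N/W^2)$. Since $H=\widetilde O(\rho)$, the claim follows.
\end{proof}

\subsection{Targets Only}
\begin{theorem}\label{thm:target}
Under Assumptions~\ref{as:curve} and~\ref{as:learn} with $\sqrt N\le\rho\le N$, we have $\mathfrak M_{\rm tgt}=\widetilde O(\rho\,(N/\rho)^{1/(\nu+1)})$.
\end{theorem}
\begin{proof}
We use phased elimination, starting from $S_0:=\cF$. Put $r:=\lceil\nu\rceil$. In phase $j\ge0$, split $[0,1]$ into $2^j$ equal cells. For each domain $i$ and each cell, let $P$ be the set of $i$-th coordinates of points of $S_j$ that lie in the cell. Choose $\min\{r,|P|\}$ nodes in $P$ that maximize the product of their pairwise distances. For each node, deploy a point of $S_j$ with that coordinate for $\lceil\brho\,2^{j\nu}\rceil$ consecutive rounds. Apply~\eqref{eq:conc} to the indicators of all intervals of rounds. The average report at the node is then within $2^{-j\nu}$ of $g^i$.

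Estimate $g^i$ on $P$ by Lagrange interpolation of these averages. If $|P|\le r$, every point is a node. Otherwise each Lagrange basis polynomial is a ratio of Vandermonde determinants, and by the choice of nodes it is at most $1$ in absolute value on $P$. Comparing with the polynomial of Assumption~\ref{as:curve} bounds the error by $(2r+1)2^{-j\nu}$. So the resulting estimate of $G$ has error at most $\Delta_j:=(2r+1)D2^{-j\nu}$ on $S_j$.

Let $S_{j+1}$ keep the points whose estimate is within $2\Delta_j$ of the smallest. By induction $x_\circ\in S_{j+1}$, and $G-G_\circ\le4\Delta_j$ on $S_{j+1}$. Phase $j$ thus lasts $O(\brho\,2^{j(\nu+1)})$ rounds, each with $G(x_t)-G_\circ=O(2^{-j\nu})$. For every integer $J\ge0$,
\[
\sum_t\big(G(x_t)-G_\circ\big)=O\big(\brho\,2^J+N2^{-J\nu}\big).
\]
Take $2^J$ within a factor $2$ of $(N/\rho)^{1/(\nu+1)}$ and apply~\eqref{eq:reduce}.
\end{proof}

\section{Lower Bound and Minimax Rates}
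The hard domain is the one in Sec.~\ref{sec:intro}: it adopts a cheaper mode only after forgoing enough savings. In addition, it breaks near-ties between distant targets at random. Narrow menus rarely contain the cheaper mode, and wide menus make the domain unpredictable.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $1\le\rho\le N$. For the target interface put $\kappa:=\nu$ and $Q:=0$. For menus with $Q\le N$ lead rounds put $\kappa:=\max\{\nu,2\}$. Even with noiseless reports, the minimax value is
\[
\Omega\Big(\rho\min\big\{(N/\rho)^{1/(\kappa+1)},\,N/Q\big\}\Big),
\]
where division by $Q=0$ gives $\infty$.
\end{lemma}
\begin{proof}
For a constant $c_0\le1/64$ depending only on $\nu$, set
\begin{gather*}
W:=\lceil(N/\rho)^{1/(\kappa+1)}\rceil,\qquad w:=1/W,\\
\varepsilon:=c_0\min\{w^\kappa,\rho/Q\},\qquad n:=\lfloor\rho/(8\varepsilon)\rfloor .
\end{gather*}
Since $\rho W^{\kappa+1}\ge N$,
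\begin{equation}\label{eq:n}
n\ge\rho/(16\varepsilon)\ge4\max\{Nw,Q\}.
\end{equation}
Also $W\le2(N/\rho)^{1/(\kappa+1)}$, so it suffices to prove a lower bound of $\varepsilon N/4$.

\emph{The curves.}
Let $L=1$ and $g_0(x):=3/4-x/2$. Fix a smooth $\psi$ that vanishes outside $(-1,1)$ and has $0\le\psi\le\psi(0)=1$. For $k=1,\dots,W$, let $J_k:=((k-1)w,kw)$ have midpoint $z_k$, and put
\[
g_k(x):=g_0(x)-\varepsilon\,\psi\big(2(x-z_k)/w\big).
\]
For small $c_0$, the slope of $g_k$ lies in $[-1,0]$, so $g_k\in\cG_1$. On an interval of length $u\ge w$, the bump is at most $\varepsilon\le u^\nu$. On an interval of length $u<w$, its Taylor polynomial of degree $\lceil\nu\rceil-1$ has error $O(\varepsilon(u/w)^{\lceil\nu\rceil})$, which is at most $u^\nu$ for small $c_0$. As $g_0$ is linear, $g_k\in\cG_\nu$ for $\nu>1$ as well.

In instance $k$, domain 1 has curve $g_k$, domain 2 has curve $g_0$, and any other domain has zero cost. Thus $\OPT=1-\varepsilon$. Every domain's latency equals its chosen target. Domains $2,\dots,D$ make no errors and break ties deterministically.

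\emph{The policy of domain 1.}
The domain is \emph{dormant} in a round if its accumulated error before that round is at most $\rho/2$. Otherwise it makes no error. While dormant, it incurs cost $g_0(x)$ at its chosen target $x$, and it chooses as follows. Let $Y$ be the set of menu items at which $g_0+\phi$ is within $\varepsilon$ of its minimum. Call the round \emph{wide} if $\max Y-\min Y>w$, and \emph{narrow} otherwise. In a wide round that is not a lead round, the domain picks $\min Y$ or $\max Y$ by a fair coin. In every other round, it picks the smallest minimizer of $g_0+\phi$.

The error of a dormant round is
\[
g_0(x)+\phi(x)-\min_{z}\big(g_k(z)+\phi(z)\big)\le2\varepsilon\le\rho/2,
\]
so Assumption~\ref{as:learn} holds surely. In a narrow round with $Y\cap J_k=\emptyset$, the minima of $g_k+\phi$ and $g_0+\phi$ agree, and the error is zero.

\emph{A reference run.}
Fix an orchestrator, and run it against a domain 1 that stays dormant forever. This run does not depend on $k$. Couple it to all $W$ instances by using the same random bits. Let $\tau$ be its $n$-th wide round, or $N$ if there are fewer than $n$. Let $m_k$ count its narrow rounds in which $Y$ meets $J_k$.

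A set of diameter at most $w$ meets at most two of the intervals $J_k$. So $\sum_km_k\le2N\le nW/2$ by~\eqref{eq:n}, and $m_k\le n$ for at least half of the indices $k$. For each such $k$, the error through round $\tau$ is at most $2n\cdot2\varepsilon\le\rho/2$. Instance $k$ therefore agrees with the reference run through round $\tau$.

\emph{The loss.}
Put $s_t:=x^1_t+x^2_t$. A dormant round adds at least
\[
\varepsilon+\tfrac12(1-s_t)+(s_t-1)^+=\varepsilon+\tfrac12|s_t-1|
\]
to $R_N+V_N$. Any other round adds at least $\frac12|s_t-1|\ge0$, because $g_k\ge g_0-\varepsilon$.

In a round with a coin toss, $x^2_t$ does not depend on the coin, and the two possible values of $x^1_t$ differ by more than $w$. So $|s_t-1|$ has conditional expectation at least $w/2$. Whether $t\le\tau$, and whether round $t$ has a toss, are both determined before the toss. Let $Z$ be the number of tosses through round $\tau$ of the reference run. Then
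\[
\frac1W\sum_k\E_k[R_N+V_N]\ge\frac12\,\E\Big[\varepsilon\tau+\frac w4Z\Big].
\]
If $\tau=N$, the bracket is at least $\varepsilon N$. This always happens under the target interface, which has no wide rounds. If $\tau<N$, then $\kappa\ge2$, and $Z\ge n-Q\ge2Nw$ by~\eqref{eq:n}. The bracket is then at least $Nw^2/2\ge\varepsilon N$. Hence some instance has $\E[R_N+V_N]\ge\varepsilon N/2$.
\end{proof}

\begin{theorem}[Main Result]\label{thm:main}
Fix $D\ge2$ and $\nu\ge1$. Under Assumptions~\ref{as:curve} and~\ref{as:learn}, for all $\sqrt N\le\rho\le N$ and $0\le Q\le N$,
\begin{align*}
\mathfrak M_{\rm tgt}&=\widetilde\Theta\Big(\rho\,(N/\rho)^{\frac1{\nu+1}}\Big),\\
\mathfrak M_Q&=\widetilde\Theta\Big(\rho\min\Big\{(N/\rho)^{\frac1{\max\{\nu,2\}+1}},\ \frac NQ\Big\}\Big).
\end{align*}
\end{theorem}

\begin{remark}
Simultaneous menus improve the exponent over targets exactly when $\nu<2$. For $\rho=o(N)$, Lemma~\ref{lem:lower} shows that the rate $O(\rho)$ requires a first mover in a constant fraction of the rounds, whatever the value of $\nu$.
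\end{remark}

\begin{remark}
The kernel assumption of~\cite{odin} does not remove the loss. By scaling, a bump of width $w$ and height at most $w^\nu$ has bounded norm in the Sobolev space of order $\nu+1/2$. The hard curves therefore have bounded norm in the reproducing kernel Hilbert space of the Mat\'ern-$\nu$ kernel on $[0,1]$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:lower} gives the lower bounds, and Theorem~\ref{thm:target} gives the upper bound on $\mathfrak M_{\rm tgt}$. The first term of the minimum is attained by Theorem~\ref{thm:menu} if $\nu\le2$ and by Theorem~\ref{thm:target} if $\nu>2$. This settles $Q<D$, where $N/Q>N/D$.

For $Q\ge D$, run Algorithm~\ref{alg:lead} for $Q':=D\lfloor Q/D\rfloor\ge Q/2$ rounds. Then repeat those $Q'$ decompositions cyclically as plain targets. Each has $G(x_t)\ge G_\circ$. So on the event of Assumption~\ref{as:learn}, \eqref{eq:lead} gives
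\[
\sum_{t\le N}\big(G(x_t)-G_\circ\big)\le\lceil N/Q'\rceil D^2(\rho+\eta N)=\widetilde O(\rho N/Q).
\]
Apply~\eqref{eq:reduce}. The complementary event adds at most $D$ to each expectation.
\end{proof}

\section{Time-Varying Conditions}
A richer interface removes both the stationarity assumption and the factor $D$ in Theorem~\ref{thm:lead}. A \emph{quote} is a domain's statement of which item it would pick from a menu. It binds the domain if that menu is issued in the current round. Let the curves $g^i_t$ and the SLA $L_t$ be set at the start of round $t$, with $L_t$ revealed. Errors, regret and violation are now measured against $g^i_t$, $L_t$ and the optimum of each round.

\begin{theorem}\label{thm:quotes}
For arbitrary nonincreasing curves $g^i_t:[0,1]\to[0,1]$, an orchestrator that requests $n:=(N+1)N^3$ quotes per domain and round can ensure
\[
\E R_N\le\sum_i\E E_i+4D,\qquad V_N\le\sum_iE_i+D .
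\]
\end{theorem}
\begin{proof}
Fix a round and drop the index $t$. Start from $\theta^i_1=0\in\mathbb R^{\cX}$. For $s=1,\dots,n$, let $y_s$ minimize $\sum_i\theta^i_s(y^i)$ over $\cF$. Ask domain $i$ for a quote $a^i_s$ on the menu $\{z:\theta^i_s(z)\ge\max\theta^i_s-1\}$ with prices $-\theta^i_s$. Then set
\[
\theta^i_{s+1}:=\theta^i_s+(\delta_{y^i_s}-\delta_{a^i_s})/N .
\]
The menu contains a minimizer of $g^i-\theta^i_s$ over $\cX$, and the quoted item has choice error $\xi^i_s\le2$. Put $d^i_s:=\theta^i_s(y^i_s)-\theta^i_s(a^i_s)$, which is at most $1$. Comparing $a^i_s$ with $x^i_\circ$ and using the optimality of $y_s$ gives
\begin{equation}\label{eq:quote}
\sum_ig^i(a^i_s)\le G_\circ+\sum_i(\xi^i_s-d^i_s).
\end{equation}
Expanding the squared norm gives
\[
0\le\|\theta^i_{n+1}\|_2^2\le\frac2N\sum_sd^i_s+\frac{2n}{N^2}\le\frac{4n}N .
\]
In particular $\sum_sd^i_s\ge-n/N$. The count vectors of the lists $(y^i_s)_s$ and $(a^i_s)_s$ differ by $N\theta^i_{n+1}$. By Cauchy--Schwarz, this vector has $\ell_1$ norm at most $2\sqrt{N(N+1)n}=2n/N$. So there is a permutation $\pi_i$ with $a^i_{\pi_i(s)}=y^i_s$ for all but $n/N$ values of $s$.

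Draw $s$ uniformly. Issue menu number $\pi_i(s)$ to domain $i$ if $a^i_{\pi_i(s)}=y^i_s$, and the plain target $y^i_s$ otherwise. The deployed decomposition is $y_s\in\cF$. Its expected value of $G$ exceeds the average of the left side of~\eqref{eq:quote} by at most $D/N$. The average of $\xi^i_s$ exceeds the expected choice error that domain $i$ actually incurs by at most $2/N$. Hence $\E G(y_s)-G_\circ$ is at most the sum of the expected choice errors plus $4D/N$. Sum over the rounds and apply~\eqref{eq:reduce}.
\end{proof}

\section{Conclusion}
When the domains are black-box learners, the cost of agnostic SLA decomposition depends on the interface. In the setting of Theorem~\ref{thm:main}, targets and simultaneous menus both lose a power of $N/\rho$, and one first mover per round removes that loss. These are worst-case results, and particular domain learners may do better under the weaker interfaces. We have not determined the optimal dependence on $D$ or the rates for $\rho<\sqrt N$. Domains that accept high regret in order to manipulate prices, and an evaluation on a testbed, are also left open.

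\end{document}
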